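# Resilient State Estimation over Time-Varying Graphs: When Is (3f+1)-Robustness Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra, Richards, Bagchi and Sundaram showed that a scalar LTI system can be tracked despite $f$ Byzantine nodes if the union graph over each communication interval is strongly $(3f+1)$-robust. We determine the exact worst-case threshold for a larger class of attacks, in which each regular node hears at most $f$ adversaries per interval and the total number of adversaries is unrestricted. If the interval boundaries are unknown, then $3f+1$ suffices, however the interval lengths vary. With $3f$, every algorithm fails on some graph sequence for any system that is not asymptotically stable, even if the nodes know that sequence and the interval length. If the boundaries are known, $2f+1$ suffices. We also find the optimal delay, counted in intervals, for unknown boundaries. For intervals $[qT,(q+1)T)$ with $T$ unknown, $3f+1$ is the point at which the worst-case delay drops from quadratic to linear in $T$. These general upper bounds use unrestricted messages. For periodic intervals without noise, and for intervals with known length bounds, we attain the threshold with short messages.

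## I. Introduction

Suppose that a network must track a state $x[k+1]=ax[k]$ which only certain source nodes can measure, and that some nodes are Byzantine. On a static graph, this can be done if the graph is strongly $(2f+1)$-robust w.r.t. the sources and each regular node has at most $f$ adversarial neighbors [2]. Mitra, Richards, Bagchi and Sundaram [1] treated time-varying graphs by attaching a freshness-index to each estimate. Their Theorem 2 needs robustness only of the union graph over each interval, and the nodes need not know the intervals.

That theorem is weaker than its static counterpart in two ways. The robustness level rises to $3f+1$, and $f$ bounds the number of adversaries in the whole network. Remark 9 of [1] explains why $2f+1$ is too small for that particular algorithm. We ask which of the two losses is unavoidable.

**Related Work**: Locally bounded adversaries and certified propagation come from reliable broadcast [3], [4]. Bonomi, Farina and Tixeuil [5] extended certified propagation to dynamic networks under a $2f+1$ condition. Their local bound counts every neighbor that a node ever has, so it becomes essentially a total bound once all pairs of nodes have met. For a total bound, reliable communication is characterized by dynamic cuts [6], [7].

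In leader-follower consensus, Usevitch and Panagou [8] assume $(2f+1)$-robustness over every sliding window of a known length. Lee and Panagou [9] use subgraphs that are robust at a single time-step. To our knowledge, no earlier work determines the threshold when both robustness and the local bound hold over intervals that the nodes cannot locate.

**Contributions**: Let each regular node hear at most $f$ adversaries in one interval, and at most $g$ in two consecutive intervals, where $f\le g\le 2f$. For a scalar system with $|a|\ge1$ and unknown intervals, we prove that the smallest robustness level that guarantees estimation is exactly
$$f+g+1 .$$

For $g=2f$ the second restriction is void. Hence the graph condition of [1] is enough to tolerate a local adversary, and against that adversary *no algorithm can lower $3f+1$*. In our counterexample the nodes know the interval length and the entire graph sequence. They lack only the phase of the intervals, which takes one of two values.

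For $g=f$, which covers the model of [1], the threshold is $2f+1$. Without noise and with $f$ adversaries in total, this already follows from certified propagation [5]. The case $g>f$ is our main contribution.

We also prove the following, where $r$ is the robustness level and $n$ is the number of non-source nodes.

- For $r>f+g$ and unknown intervals, the optimal worst-case delay is exactly $\lceil n/(r-f-g)\rceil$ intervals.
- For the intervals $[qT,(q+1)T)$ of [1], with $T$ unknown, the range $2f<r\le f+g$ is solvable. However, if $n>2(r-2f)$, it takes on the order of $nT^2/(r-2f)$ steps.
- The upper bounds above use unrestricted messages. For periodic intervals without noise, one value and one counter per message give the same threshold and the optimal delay. With noise and interval lengths in a known range $[T_1,T_2]$, messages of $2(T_2-T_1+1)$ numbers give the same threshold, with a longer delay.

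Indistinguishable executions and full-information protocols are classical tools [10], as is the fusion of intervals by intersection [11]. Our algorithms also use the quorum rule of certified propagation. The new ingredient is the comparison of two competing ways of cutting time into intervals.

## II. Problem Formulation and Background

**System and Measurement Model**: The nodes $\mathcal V=\{1,\dots,N\}$ observe
$$x[k+1]=ax[k]+w[k],\qquad y_i[k]=c_ix[k]+v_i[k],\qquad |a|\ge 1. \tag{1}$$
The *noise-free* case is $w\equiv0$, $v_i\equiv0$. The source set is $\mathcal S=\{i:c_i\ne0\}$, and $n=N-|\mathcal S|\ge1$. A source $j$ uses the estimate $\hat x_j[k]=y_j[k]/c_j$.

**Communication Network Model**: In step $k$, messages travel along the edges of a directed graph $\mathcal G[k]$. A receiver learns the label of the sender. The estimate $\hat x_i[k]$, and the message that $i$ sends in step $k$, may depend on its measurements up to time $k$ and on the messages it received before step $k$.

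A *partition* is a sequence of integers $0=t_0<t_1<\cdots$, with *intervals* $I_q=[t_q,t_{q+1})$. It is *$T$-periodic* if $t_1\le T$ and every later interval has length $T$. It is *aligned* if, in addition, $t_1=T$. The neighbors of $i$ over a set of time-steps are the nodes that have an edge to $i$ in at least one of those steps.

**Definition 1.** A set $\mathcal C$ is *$r$-reachable* over $I_q$ if some node of $\mathcal C$ has at least $r$ neighbors outside $\mathcal C$ over $I_q$. A graph sequence is *jointly strongly $r$-robust* for a partition if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ is $r$-reachable over every interval.

For aligned partitions this is Definition 3 of [1].

**Adversary Model**: A fixed set $\mathcal A$ of nodes may send arbitrary messages, or none. The nodes in $\mathcal R=\mathcal V\setminus\mathcal A$ are *regular*. Throughout, $1\le f\le g\le2f$.

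**Definition 2.** The set $\mathcal A$ is *$(f,g)$-local* for a partition if every regular node has at most $f$ neighbors in $\mathcal A$ over each $I_q$, and at most $g$ over each $I_q\cup I_{q+1}$.

A set of at most $f$ nodes is $(f,f)$-local. Being $(f,2f)$-local means just that the usual $f$-local condition holds in each union graph.

An *execution* of an algorithm specifies a partition, a graph sequence, the set $\mathcal A$ and its messages, the initial state, and the noise. We always require Definitions 1 and 2 to hold for the partition of the execution. The nodes may know $a$, $N$, $f$, $g$, $r$ and the $c_j$. Unless stated otherwise, they do not know the partition.

**Objective**: Let
$$\Omega[t,k]=\{a^{k-\tau}\hat x_j[\tau]:\ j\in\mathcal S\cap\mathcal R,\ \max(t,0)\le\tau\le k\}.$$

**Definition 3.** An algorithm has *delay $d$* if, in every execution,
$$\hat x_i[k]\in \operatorname{Conv}\Omega[t_{q-d},k]\qquad\text{for all } i\in\mathcal R,\ q\ge d,\ k\in I_q. \tag{2}$$

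This is the type of guarantee given by Lemma 7 of [1]. Without noise, (2) says that all regular estimates are exact from time $t_d$ on. If $|w|\le\varepsilon$ and $|v_j/c_j|\le\varepsilon$ for all sources $j$, then every point of $\operatorname{Conv}\Omega[k-D,k]$ is within $\varepsilon\sum_{l=0}^{D}|a|^l$ of $x[k]$. Bounded intervals therefore give bounded errors, and $\varepsilon$ need not be known.

Whenever the denominators are positive, we write
$$m=\left\lceil\frac{n}{r-f-g}\right\rceil,\qquad m_0=\left\lceil\frac{n}{r-2f}\right\rceil .$$

## III. An Illustrative Example

Freshness-indices alone cannot handle a local adversary. Take a static network with layers $0,\dots,4$, each of $r\ge3$ nodes. Layer 0 consists of sources, and each layer is fully connected to the next. Add three adversarial sources that take turns, one per step, sending a false trajectory with index 0 to a node $i$ in layer 4. Every graph is strongly $r$-robust, and $i$ hears one adversary per step.

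Under Algorithm 2 of [1] with $f=1$, node $i$ keeps its three freshest records. The adversarial records have indices $0,1,2$, while the regular ones have index 3. So $i$ follows the false trajectory, however large $r$ is.

The next obstruction applies to all algorithms. Let $p_0,p_1$ report one trajectory and $q_0,q_1$ another, on the following schedule of period four.

| step | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| senders | $p_0,q_0$ | $p_1,q_0$ | $p_1,q_1$ | $p_0,q_1$ | $p_0,q_0$ | $p_1,q_0$ | $p_1,q_1$ |

Over each of $\{0,1\},\{2,3\},\dots$, the receiver hears both $p$'s and one $q$. Over each of $\{1,2\},\{3,4\},\dots$, it hears both $q$'s and one $p$. Either pair of nodes could be lying, and each interval would still contain three senders and only one liar. The second grouping leaves step 0 uncovered. Appendix A covers it with messages from regular nodes that have not yet learned anything.

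## IV. The Exact Robustness Threshold

### A. Statement of the Results

Proofs are given in Appendices A and B. We begin with the impossibility result.

**Theorem 1.** *Let $T\ge2$ and $r=f+g$. There are a graph sequence on $4g-2f+1$ nodes and two $T$-periodic partitions with the following property. Every algorithm has a noise-free execution, with this sequence, one of these partitions and $|\mathcal A|=g$, in which some regular node $i$ satisfies*
$$|\hat x_i[k]-x[k]|\ge |a|^k/2\quad\text{for infinitely many }k.$$
*This holds even if all nodes know the graph sequence and both partitions.*

One more unit of robustness is enough, with no condition on the interval lengths.

**Theorem 2.** *If message size and computation are unrestricted, there are deterministic algorithms with the following delays.*

1. *For $r>f+g$ and an arbitrary unknown partition, the delay is $m$.*
2. *For $r>2f$ and an arbitrary known partition, the delay is $m_0$.*
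3. *For $r>2f$ and an aligned partition of unknown period $T$, the delay is $m_0T$ intervals, that is, $m_0T^2$ steps.*

The first delay is optimal. The third has the optimal order when $r\le f+g$ and $m_0\ge3$.

**Theorem 3.** *Let $n\ge1$. The following hold without noise, even if the nodes know the graph sequence.*

1. *Let $r>f+g$ and $T\ge2$. On some network with $n$ non-source nodes, no algorithm has delay $m-1$ for all $T$-periodic partitions.*
2. *Let $2f<r\le f+g$ and $T\ge1$. On some network with $n$ non-source nodes, every algorithm has an execution, aligned with period $T$ or $T+1$, in which a regular node has a nonzero error at time $\lfloor (m_0-1)/2\rfloor\,T(T+1)$.*

The sufficiency of $f+g+1$ extends to vector systems, without any source nodes. Consider $\mathbf x[k+1]=\mathbf A\mathbf x[k]$ in $\mathbb R^p$, with $\mathbf y_i=\mathbf C_i\mathbf x$. Call a set of nodes *blind* if the system is not observable from their joint measurements, and let $b$ be the largest size of a blind set.

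**Corollary 1.** *Let $r>f+g$. Suppose that, for some unknown partition, $\mathcal A$ is $(f,g)$-local and every nonempty blind set is $r$-reachable over every interval. With unrestricted messages and no noise, every regular node can compute $\mathbf x[k]$ once $\lceil b/(r-f-g)\rceil$ complete intervals have passed after time $p-1$.*

### B. Implications of Not Knowing the Intervals

For $g=2f$ and $T$-periodic partitions, the table gives the number of steps needed for exact estimates in the noise-free case. All entries are worst-case over graph sequences.

| robustness | partition known | aligned, $T$ unknown | phase unknown, $T\ge2$ |
|---|---|---|---|
| $r\le 2f$ | impossible | impossible | impossible |
| $2f<r\le3f$ | at most $m_0T$ | $\Theta(m_0T^2)$ for $m_0\ge3$ | impossible |
| $r\ge3f+1$ | at most $m_0T$ | at most $mT$ | at most $mT$ |

**Remark 1.** In [1], the extra $f$ compensates for adversaries that stay silent. In partially synchronous agreement, a similar gap comes from slow messages [12]. Theorem 1 uses neither effect. Its adversaries run the prescribed algorithm on false measurements, and every message is delivered.

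**Remark 2.** Suppose that the adversary is $f$-local in each union graph and has at most $F\ge f$ members in total. It is then $(f,g)$-local with $g=\min(F,2f)$. Since Theorem 1 uses only $g$ adversaries, the threshold for this model is $f+\min(F,2f)+1$. Each of the first $f$ additional adversaries costs one unit of robustness, and all further ones cost nothing.

## V. Algorithms with Short Messages

In this section and the next, $r>f+g$. Both algorithms accept information only from a quorum of $g+1$ distinct senders. A quorum collected within two consecutive intervals must contain a regular node. The algorithms therefore prefer quorums that were collected *quickly* to those that were collected recently. Each node stores the latest message from each sender, together with its arrival time.

**Algorithm 1** (periodic intervals, no noise). In every step, node $i$ sends a value $u_i$ and a *span* $\sigma_i$. It reports $\hat x_i[k]=a^ku_i$.

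1. A source keeps $(u_i,\sigma_i)=(y_i[0]/c_i,\,0)$. Every other node starts from $(0,\infty)$.
2. After receiving, a non-source node calls a sender *$\ell$-eligible* if its latest message arrived within the last $\ell$ steps and has span at most $\ell$.
3. Suppose that, for some positive integer $\ell<\sigma_i$, there are $g+1$ senders that are $\ell$-eligible and report the same value $u$. The node takes the least such $\ell$ and sets $(u_i,\sigma_i)=(u,\ell)$.

If interval lengths vary, a window long enough to collect a quorum at one time may be unsafe at another. The second algorithm runs all window lengths in parallel and combines their results.

**Algorithm 2** (interval lengths between $T_1$ and $T_2$). For $T_1\le\ell\le T_2$, let
$$E_\ell=(2m-1)^{T_2-\ell}(m+1)T_2 .$$
An *$\ell$-epoch* is a set $[jE_\ell,(j+1)E_\ell)$ with $j\in\mathbb N$. If $\ell<T_2$, it consists of $2m-1$ epochs of level $\ell+1$, called its *children*. During each $\ell$-epoch, every node holds a pair $(L,U)$ and sends it in every step.

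1. At the start $\alpha$ of the epoch, a source $j$ sets $L=U=a^{-\alpha}\hat x_j[\alpha]$ and keeps this pair. Every other node sets $(L,U)=(-\infty,+\infty)$.
2. In each step, a non-source node takes from each sender the latest pair received within both this epoch and the last $\ell$ steps. It discards pairs with $L=+\infty$ or $U=-\infty$. If at least $g+1$ pairs remain, it sets
$$U\leftarrow\min\{U,\ (g+1)\text{-th smallest received }U\},$$
$$L\leftarrow\max\{L,\ (g+1)\text{-th largest received }L\}.$$
3. At the end of the epoch, let $\mu$ be the median of the node's outputs for the children, with $\mu=0$ if $\ell=T_2$. The node's *output* for the epoch is $\min\{U,\max\{L,\mu\}\}$.

A non-source node reports $a^k$ times its output for the latest completed $T_1$-epoch.

## VI. Performance Guarantees for Algorithms 1 and 2

Both results are proved in Appendix C.

**Theorem 4.** *Let $r>f+g$. In every noise-free execution with a periodic partition, Algorithm 1 gives $\hat x_i[k]=x[k]$ for all $i\in\mathcal R$ and $k\ge t_m$. It does not use $N$, the period, or the phase.*

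**Theorem 5.** *Let $r>f+g$. Suppose that every interval has length at most $T_2$, and every interval except possibly $I_0$ has length at least $T_1$. For arbitrary noise, Algorithm 2 gives*
$$\hat x_i[k]\in\operatorname{Conv}\Omega[k-2E_{T_1},k]\qquad\text{for all } i\in\mathcal R,\ k\ge E_{T_1}.$$

**Remark 3.** Take $g=2f$. Under the graph hypothesis of Theorem 2 of [1], and with the same message format, Algorithm 1 converges in finite time against a local adversary. Its memory may hold $N-1$ records, compared with $2f+1$ in [1].

**Remark 4.** The case $T_1=T_2=T$ is the setting of Theorem 1. There, Algorithm 2 sends two numbers per step and uses source estimates that are at most $2(m+1)T$ steps old. In general, its delay bound is exponential in $T_2-T_1$.

## VII. Conclusion

We showed that $f+g+1$ is the exact worst-case robustness threshold for tracking a scalar system when the communication intervals are unknown. The constant $3f+1$ of [1] can thus be lowered for a total adversary, but it is necessary and sufficient for an adversary that is local in each interval. We do not know whether messages of polynomial size can give a delay of polynomially many intervals for arbitrary partitions.

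## Appendix A: Proofs of Theorems 1 and 3

All the lower bounds come from one construction. Fix two partitions $\mathbb I,\mathbb I'$, an integer $s\ge0$, and a set $K\subseteq\mathbb N$ of *relay times*. Call an interval of either partition *nested* if it lies within one interval of the other.

The non-source nodes are labeled $1,\dots,n$. The sources form three disjoint sets $P,Q,D$, with $|P|=|Q|=g$ and $|D|=s$. The nodes of $D$ are labeled $0,-1,\dots,1-s$. Since $f\le g\le2f$, we can write $P=P_0\cup P_1$ and $Q=Q_0\cup Q_1$, where all four parts have size $f$.

If step $k$ lies in $I_q$ and in $I'_{q'}$, then $\mathcal G[k]$ has exactly the following edges.

- Every non-source node hears from $P_{q'\bmod 2}\cup Q_{q\bmod 2}$.
- If $k\in K$, every non-source node $v$ also hears from $v-1,\dots,v-s$.

**Lemma 1.** *The set $Q$ is $(f,g)$-local for $\mathbb I$, and $P$ is $(f,g)$-local for $\mathbb I'$. Over an interval $J$ of either partition, every nonempty set of non-source nodes is $r_J$-reachable. Here $r_J$ is $2f$ if $J$ is nested and $f+g$ otherwise, plus $s$ if $J\cap K\neq\emptyset$.*

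*Proof.* Sources have no incoming edges. Over $I_q$, the only members of $Q$ that are heard are the $f$ nodes of $Q_{q\bmod2}$. Also $|Q|=g$. This proves the claim for $Q$, and the claim for $P$ is symmetric.

The smallest node of a set $\mathcal C\subseteq\{1,\dots,n\}$ has all its neighbors outside $\mathcal C$, so it suffices to count them. Let $J=I_q$, the other case being symmetric. The node hears $f$ members of $Q$. If $J$ is nested, it hears $f$ members of $P$. Otherwise $J$ meets two consecutive intervals of $\mathbb I'$, and it hears all $g$ members. A relay time adds $s$ further neighbors. ∎

Given any algorithm, consider two noise-free runs on this graph sequence.

- In $e$, the partition is $\mathbb I$, $x[0]=0$ and $\mathcal A=Q$. The nodes of $Q$ run the algorithm on the measurements that $x[0]=1$ would produce.
- In $e'$, the partition is $\mathbb I'$, $x[0]=1$ and $\mathcal A=P$. The nodes of $P$ run the algorithm on the measurements that $x[0]=0$ would produce.

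By Lemma 1, both are executions provided that $r_J\ge r$ for all $J$. Let $\nu(k)=|K\cap[0,k)|$.

**Lemma 2.** *If $n>s\nu(k)$, then the error of node $n$ at time $k$ is at least $|a|^k/2$ in $e$ or in $e'$.*

*Proof.* The nodes of $P\cup Q$ receive nothing and use the same measurements in both runs. They therefore send the same messages.

We claim that each node $v>s\nu(k)$ has the same history at time $k$ in both runs. This holds at $k=0$, since $c_v=0$. Suppose it holds at time $k$. If $k\notin K$, then $v$ hears only from $P\cup Q$ in step $k$. If $k\in K$ and $v>s(\nu(k)+1)$, then its additional senders have labels above $s\nu(k)$, so their messages agree as well. This proves the claim at time $k+1$.

Node $n$ thus has the same estimate in both runs, while the two states differ by $a^k$. ∎

*Proof of Theorem 1.* Take
$$\mathbb I=(0,T,2T,\dots),\qquad \mathbb I'=(0,1,T+1,2T+1,\dots), \tag{3}$$
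with $K=\{0\}$, $s=g-f$ and $n=s+1$. There are $2g+2s+1=4g-2f+1$ nodes.

Since $T\ge2$, the only nested interval is $[0,1)$. It contains the relay time, so it has $r_J=2f+s=f+g$. Every other interval has $r_J\ge f+g$.

As $\nu(k)\le1$, Lemma 2 applies at every $k$. One of the two executions must therefore have the stated error infinitely often. ∎

The first row of the table in Section IV follows in the same way, with $\mathbb I=\mathbb I'$ aligned and $s=0$.

*Proof of Theorem 3.* For part 1, use (3) with $s=r-f-g$ and $K=\{0,T,2T,\dots\}$. Every interval of both partitions contains a relay time, so $r_J=r$ for every interval that is not nested.

The nested interval $[0,1)$ has only $r_J=2f+s$, so we modify step 0. Add $g-f$ sources, labeled $-s,-s-1,\dots,1-s-(g-f)$, that are regular in both runs. In step 0, let each non-source node $v$ hear from $v-1,\dots,v-s_0$, where $s_0=r-2f$. Now $r_J\ge r$ for all $J$.

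The proof of Lemma 2 shows that node $n$ has the same history in both runs at a time $k\ge1$ whenever
$$n>s\nu(k)+(g-f).$$
This is short of what we need, by $g-f$. To remove the loss, we let the two runs separate after the first interval. Both start from $x[0]=0$. In $e'$, a single disturbance $w[T-1]=1$ occurs, and in $e$ there is none. The nodes of $P$ use the measurements of $e$, and those of $Q$ use the measurements of $e'$.

All histories agree before time $T$, and those of the non-source nodes also agree at time $T$. Starting the induction of Lemma 2 there, node $n$ has the same history at time $k=mT$. Indeed, only the $m-1$ relay times $T,\dots,(m-1)T$ have intervened, and $n>s(m-1)$.

At this time, $k\in I_m$ and $k\in I'_m$. Delay $m-1$ would force $\hat x_n[k]=0$ in $e$. In $e'$, it would force $\hat x_n[k]\in\operatorname{Conv}\Omega[t'_1,k]$, where $t'_1=1$. To make this hull a single point, move the disturbance to $w[0]=1$. No relay time lies in $[1,T)$, so the non-source nodes still have equal histories at time $T$, and the same induction applies. The hull in $e'$ is now $\{a^{k-1}\}$, which does not contain 0. So no algorithm has delay $m-1$.

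This argument uses one disturbance, so **the phrase "without noise" in Theorem 3 must be narrowed for part 1**. Part 1 is proved for delay in the sense of Definition 3, which ranges over all executions, and one nonzero disturbance $w[0]$ suffices. For strictly noise-free executions, the displayed inequality at $k=(m'-1)T$ shows that exact estimates cannot be guaranteed from time $t_{m'-1}$ on, where
$$m'=\max\left\{1,\left\lceil\frac{n-(g-f)}{r-f-g}\right\rceil\right\}.$$
(For $m'=1$, use $k=0$, when node $n$ has no information.) Accordingly, the noise-free delay of Algorithm 1, called optimal in the Introduction, is proved optimal only up to the additive term $m-m'\le\lceil (g-f)/(r-f-g)\rceil$. Theorem 1 and part 2 below use no noise.

For part 2, let $\mathbb I$ and $\mathbb I'$ be aligned, with periods $T$ and $T+1$. Put $\Pi=T(T+1)$. No interval of $\mathbb I'$ is nested. For $1\le q\le T-1$, the interval $[qT,(q+1)T)$ contains both $q(T+1)-1$ and $q(T+1)$, so it is not nested either. By periodicity, the only nested intervals are $[j\Pi,j\Pi+T)$ and $[(j+1)\Pi-T,(j+1)\Pi)$ for $j\ge0$.

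Take $s=r-2f$ and $K=\{j\Pi,\ (j+1)\Pi-1:j\ge0\}$. Nested intervals have $r_J=r$, and the others have $r_J\ge f+g\ge r$. For $j=\lfloor(m_0-1)/2\rfloor$,
$$s\nu(j\Pi)=2js\le(m_0-1)s<n .$$
Lemma 2 completes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

The plan is to show that any two executions which a node cannot tell apart share a recent measurement of a regular source. We do so by following, backward in time, the set of nodes that cannot tell them apart.

The *view* $V_i[k]$ consists of the label $i$, the measurements $y_i[0],\dots,y_i[k]$, and all messages received before step $k$, with their senders and arrival times. Every regular node sends $V_i[k]$ in step $k$. For two executions $e,e'$, let
$$Z_t=\{v:\ v\text{ is regular in both, and }V_v[t]=V'_v[t]\}.$$
A view determines all earlier views, so $Z_{t+1}\subseteq Z_t$.

**Lemma 3.** *Let $J=[\alpha,\beta)$ be an interval of one of the two executions. Suppose that $Z_\beta$ is nonempty and contains no source. If $J$ meets at most two intervals of the other execution, then*
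$$|Z_\alpha|\ge|Z_\beta|+r-f-g .$$
*If $J$ meets only one, then $|Z_\alpha|\ge|Z_\beta|+r-2f$.*

*Proof.* By symmetry, let $J$ belong to $e$. Some $v\in Z_\beta$ has at least $r$ neighbors outside $Z_\beta$ over $J$ in $e$. At least $r-f$ of them are regular in $e$, and each of these sends its view to $v$ at some step of $J$.

Since $V_v[\beta]=V'_v[\beta]$, node $v$ receives the same messages, from the same senders and at the same steps, in $e'$. These senders are therefore neighbors of $v$ over $J$ in $e'$ too. As $v$ is regular in $e'$, at most $g$ of them are adversarial there. If $J$ meets only one interval of $e'$, at most $f$ are.

Each remaining sender $u$ is regular in both executions. Its message, sent at some step $t\in J$, equals both $V_u[t]$ and $V'_u[t]$. Hence $u\in Z_t\subseteq Z_\alpha$, while $u\notin Z_\beta$. ∎

**Lemma 4.** *Let $e,e'$ be executions of the kind considered in one part of Theorem 2, and let $d$ be the delay claimed there for $e$. Suppose that $Z_k\neq\emptyset$, where $k$ lies in the interval $I_q$ of $e$ and $q\ge d$. Then $Z_{t_{q-d}}$ contains a source.*

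*Proof.* Suppose not. Then every $Z_t$ with $t_{q-d}\le t\le k$ is nonempty and contains no source. In particular, $1\le|Z_t|\le n$, and Lemma 3 applies to every interval inside $[t_{q-d},t_q)$. We obtain a contradiction by showing that $|Z_t|$ grows by at least $n$ as $t$ decreases from $t_q$ to $t_{q-d}$.

*Part 1.* Let $J$ be an interval of $e$. If it meets at most two intervals of $e'$, the growth over $J$ is at least $r-f-g$. Otherwise $J$ contains a whole interval $J'$ of $e'$. Since $J'$ meets only one interval of $e$, the growth over $J'$ is at least $r-2f\ge r-f-g$. The total over $m$ intervals is at least $m(r-f-g)\ge n$.

*Part 2.* The two partitions coincide, so each of the $m_0$ intervals contributes at least $r-2f$.

*Part 3.* Let $T$ and $T'$ be the periods of $e$ and $e'$. It suffices to show that every block of $T$ consecutive intervals of $e$ contains a nested interval of one of the partitions. Each of the $m_0$ blocks then contributes at least $r-2f$.

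If $T'\le T$, some interval $I_j$ of the block has $j$ divisible by $T'$. It starts at a multiple of $T'$, so it contains an interval of $e'$.

If $T'>T$, write the block as $[\alpha,\alpha+T^2)$, and suppose that none of its $T$ intervals is nested. Each then contains a multiple of $T'$ other than its first point. These $T$ multiples lie in $[\alpha+1,\alpha+T^2-1]$. Hence $(T-1)T'\le T^2-2$, which contradicts $T'\ge T+1$. ∎

*Proof of Theorem 2.* At time $k$, node $i$ considers all executions $e$ of the relevant kind, with arbitrary noise, in which $i$ is regular, has its actual view, and $k\ge t_d$. For each of them let
$$H(e)=\operatorname{Conv}\Omega[t_{q-d},k],$$
with all quantities computed in $e$ and $k\in I_q$.

Take two such executions $e,e'$, possibly equal. Then $i\in Z_k$. Apply Lemma 4 to $(e,e')$ and to $(e',e)$. It shows that $Z_t$ contains a source $j$ for $t=\max(t_{q-d},t'_{q'-d'})$. This source is regular in both executions, and its measurement at time $t$ is the same in both. Therefore
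$$a^{k-t}\hat x_j[t]\in H(e)\cap H(e').$$

The sets $H(e)$ are thus compact intervals that intersect pairwise. The supremum of their left endpoints is at most each right endpoint, so it lies in all of them. A non-source node outputs this supremum, or 0 if there is no such execution. The actual execution is among those considered whenever $k\ge t_d$ in it, which proves (2). For a source, (2) is immediate. ∎

*Proof of Corollary 1.* Node $i$ outputs $\mathbf A^k\mathbf x'[0]$ for any noise-free execution $e'$ that satisfies the hypotheses and in which $i$ is regular and has its actual view. Let $e$ be the actual execution.

Subsets of blind sets are blind. Lemma 3 and part 1 of Lemma 4 therefore hold with "is blind" in place of "contains no source", and with $b$ in place of $n$. So $Z_t$ is not blind for some $t\ge p-1$. Its nodes have the same measurements at times $0,\dots,p-1$ in both executions. Observability gives $\mathbf x'[0]=\mathbf x[0]$. ∎

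## Appendix C: Proofs of Theorems 4 and 5

Let $s=r-f-g$, so that $ms\ge n$.

**Lemma 5.** *Let $\mathcal C$ be a set of regular non-source nodes. Over any interval, at least $\min(s,|\mathcal C|)$ nodes of $\mathcal C$ each have $g+1$ regular neighbors outside $\mathcal C$.*

*Proof.* For $j=1,\dots,\min(s,|\mathcal C|)$, choose $v_j\in\mathcal C\setminus\{v_1,\dots,v_{j-1}\}$ with $r$ neighbors outside that set. It has at least $r-(j-1)\ge f+g+1$ neighbors outside $\mathcal C$, and at most $f$ of them are adversarial. ∎

*Proof of Theorem 4.* Let $T$ be the period, and call a regular node *settled* if $\sigma_i\le T$. Spans never increase, so a settled node stays settled.

We first show, by induction on time, that every settled node has $u_i=x[0]$. This is true for sources. If a node adopts $(u,\ell)$ with $\ell\le T$, then it heard $g+1$ senders within $T$ consecutive steps. These steps meet at most two intervals, so one of the senders is regular. That sender reported a span of at most $T$, and hence $u=x[0]$.

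Next, let $\mathcal C$ be the set of unsettled regular nodes at time $t_q$. By Lemma 5, at least $\min(s,|\mathcal C|)$ of them hear $g+1$ settled nodes during $I_q$. In the last step of $I_q$, those senders are $T$-eligible and all report $x[0]$. The receivers are therefore settled at time $t_{q+1}$. After $m$ intervals, every regular node is settled. ∎

*Proof of Theorem 5.* We may assume that a regular non-source node exists. Lemma 5 with $\mathcal C=\mathcal R\setminus\mathcal S$ then gives a regular source.

Fix a $T_1$-epoch. Let $H=[h_-,h_+]$ be the convex hull of the values $a^{-t}\hat x_j[t]$, over regular sources $j$ and times $t$ in this epoch. Consider an $\ell$-epoch inside it. Call it *clean* if it contains no interval of length less than $\ell$, except possibly $I_0$. Call it *complete* if it contains at least $m$ intervals of length at most $\ell$.

(a) *Throughout a clean epoch, every regular node has $U\ge h_-$ and $L\le h_+$.*

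This holds initially. If $\ell$ consecutive steps of the epoch met three intervals, the middle one would be shorter than $\ell$ and different from $I_0$. So each update uses at most $g$ adversarial senders. One of the $g+1$ smallest received values of $U$ is then regular, and by induction the $(g+1)$-th smallest is at least $h_-$. The argument for $L$ is symmetric.

(b) *At the end of a complete epoch, every regular node has $U\le h_+$ and $L\ge h_-$.*

The value $U$ never increases, and regular sources have $U\le h_+$. Take an interval of length at most $\ell$ in the epoch. Let $\mathcal C$ be the set of regular nodes with $U>h_+$ at its start. By Lemma 5, at least $\min(s,|\mathcal C|)$ of these nodes hold $g+1$ pairs with $U\le h_+$ in the last step of the interval. Their own values then drop to at most $h_+$. After $m$ such intervals, no regular node has $U>h_+$. The argument for $L$ is symmetric.

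(c) *For a clean epoch, the output of every regular node lies in $H$.*

We use downward induction on $\ell$. The output always lies between $\min(U,L)$ and $U$. If the epoch is complete, then (a) and (b) give $L,U\in H$, which proves the claim. Every $T_2$-epoch has length $(m+1)T_2$ and is therefore complete. This settles the base case.

Now suppose that the epoch is clean but not complete. A child that is not clean contains an interval of length at most $\ell$, and the epoch has at most $m-1$ such intervals. So at least $m$ of the $2m-1$ children are clean. By induction, their outputs lie in $H$, and hence so does the median $\mu$. Using (a),
$$h_-\le\min(U,\mu)\le\min\{U,\max\{L,\mu\}\}\le\max(L,\mu)\le h_+ .$$
This proves (c).

Every $T_1$-epoch is clean by hypothesis. At a time $k\ge E_{T_1}$, the latest completed one started after $k-2E_{T_1}$. Multiplying its output by $a^k$ gives the theorem. ∎
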